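\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newcommand{\opt}{\mathrm{optVar}\,}
\newcommand{\pol}{\mathrm{polVar}\,}
\newcommand{\adj}{\mathrm{adjVar}}
\newcommand{\piv}{\mathrm{pivVar}\,}
\newcommand{\best}{\mathrm{bestVar}\,}
\newcommand{\varpca}{\mathrm{var}_{PCA}(m)}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\cqfd}{\mbox{}\hfill$\blacksquare$}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\title{Best Order Adjusted Variance:\\ a Sharp Comparison with the Optimal Projected Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance explained by $m$ correlated components is commonly measured by the adjusted variance, which orthogonalizes the components one after the other and depends on their order. Chavent and Chavent introduced a larger, order independent measure, the optimal projected variance. We ask how much of the difference a good choice of the order can remove. We prove that the largest possible ratio between the two measures is $\ln m+O(1)$ when the order is chosen by column pivoting, and $\frac{4}{\pi^2}\ln m+O(1)$ when it is the best of all $m!$ orders. The good order comes from a nested chain of determinantal samples, and the matching example is a Gaussian block with a tree structure. The same method gives a lower bound on the best adjusted variance of any orthogonal rotation of the principal components. This bound depends only on the singular values, and is asymptotically attained by random rotations under a mild condition on the spectrum. Finally, pivoting always retains at least one quarter of the variance of the best order.
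\end{abstract}

\section*{Introduction}

Sparse Principal Component Analysis (PCA) of a data matrix $A$ produces loadings $Z$ whose components $Y=AZ=[y_1\dots y_m]$ are correlated, so that $\|Y\|_F^2$ counts part of the variance several times. Chavent and Chavent \cite{CC17} remove this redundancy by choosing orthonormal vectors $X=[x_1\dots x_m]$ and keeping the \emph{projected variance} $\sum_j\langle y_j,x_j\rangle^2$. They consider three choices:
\begin{equation}\label{three}
\begin{array}{lll}
\text{(adjusted)} & \adj\,Y=\sum_j R_{jj}^2 & \text{$X=Q$ in the QR decomposition $Y=QR$,}\\[1ex]
\text{(polar)} & \pol Y=\sum_j P_{jj}^2 & \text{$X=U$ in the polar decomposition $Y=UP$,}\\[1ex]
\text{(optimal)} & \multicolumn{2}{l}{\opt Y=\max_{X^TX=I_m}\sum_j\langle y_j,x_j\rangle^2\ .}
\end{array}
\end{equation}
The first is the adjusted variance of Zou, Hastie and Tibshirani \cite{ZHT06}, which is widely used to compare sparse PCA algorithms, see e.g.\ \cite{JNRS10}. It depends on the order of the components, which is fixed in \cite{CC24} by column pivoting. The size comparisons of \cite{CC17,CC24} note that the third measure dominates the other two, and that there is no general inequality between the first two. They study the size of the differences numerically, for $m=4$.

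One may suspect that a low adjusted variance only reflects a poor order. So we ask: \emph{which fraction of the optimal projected variance can always be recovered by orthogonalizing the components in a suitable order?}

Related comparisons have been made in other fields. In quantum detection, $\opt Y/\|Y\|_F^2$ is the best probability of identifying one of $m$ pure states \cite{YKL75,Bel75}. The polar variance corresponds there to the square root measurement, whose efficiency is the subject of \cite{BK02,Ren17}. In operator theory, $(\opt Y)^{1/2}$ is the $2$-summing norm of $Y^T:\ell_2\to\ell_\infty$. The classical estimates of this norm by $s$-numbers \cite{Kon86,Pie87} imply that pivoting loses at most a factor $O(\ln m)$. Logarithmic gaps between factorization norms and determinants are also familiar in discrepancy theory \cite{MNT14}, where they arise from singular values decaying like $1/i$. We borrow this profile for our examples.

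In numerical linear algebra, determinants are the usual tool for bounding pivots from above \cite{DPW13,Gil26}. Ratios of elementary symmetric polynomials give the mean error of volume sampling \cite{DRVW06}, and have been used to approximate the pivots of a randomly rotated matrix in a fixed order \cite{OP26}. Shah and Urschel \cite{SU26}, building on Lyons \cite{Lyo03}, use a nested chain of determinantal samples to order the rows in Gaussian elimination. We apply this device to another family of measures.

A logarithm is thus to be expected, but to our knowledge these works give neither the sharp constants nor the effect of optimizing the order. We determine both, up to a bounded additive term:
\begin{equation}\label{main}
\sup_Y\frac{\opt Y}{\text{pivoted adjusted variance}}=\ln m+O(1)\ ,\qquad
\sup_Y\frac{\opt Y}{\displaystyle\max_{\text{orders}}\adj\,Y}=\frac{4}{\pi^2}\ln m+O(1)\ .
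\end{equation}
Both formulas remain true with $\pol Y$ in the numerator.

Section~\ref{s1} fixes the notation. The pivoted order is treated in Section~\ref{s2} and the best order in Section~\ref{s3}, which contains the main result, Theorem~\ref{thm best}. Section~\ref{s4} gives applications to block PCA. The longer proofs and the classical results they use are in the Appendix.

\section{Projected variances}\label{s1}

A \emph{block} is a real matrix $Y$ with $m\ge2$ linearly independent columns and any number of rows. We write $G=Y^TY$, and $G_S$ for the principal submatrix indexed by $S\subset\{1\dots m\}$. Thus $\det G_S$ is the squared volume spanned by the components in $S$, and $P=G^{1/2}$ in \eqref{three}. The sum of the singular values of $Y$ is denoted by $\|Y\|_*$, and $H_m=1+\frac12+\dots+\frac1m$.

An \emph{order} is a permutation $\omega$ of $\{1\dots m\}$. Its \emph{pivots} are the squared distances $\rho_k$ from $y_{\omega(k)}$ to the span of $y_{\omega(1)}\dots y_{\omega(k-1)}$. They satisfy:
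\begin{equation}\label{pivots}
\adj_\omega Y=\rho_1+\dots+\rho_m\ ,\qquad \rho_1\cdots\rho_k=\det G_{\{\omega(1)\dots\omega(k)\}}\ .
\end{equation}

\begin{Definition}
The \emph{pivoted variance} $\piv Y$ is the adjusted variance for the order which maximizes $\rho_1$, then $\rho_2$, and so on, ties being broken by any fixed rule. The \emph{best order variance} is $\best Y=\max_\omega\adj_\omega Y$.
\end{Definition}
Clearly $\piv Y\le\best Y\le\opt Y$. The next lemma collects facts which are known in the language of quantum detection \cite{YKL75,Bel75}.

\begin{Lemma}\emph{(Optimal variance)}\label{lem opt}
For any block $Y$:
\begin{equation}\label{dual}
\frac1m\|Y\|_*^2\ \le\ \pol Y\ \le\ \opt Y\ =\max_{w_j\ge0,\ \sum w_j=1}\|Y\diag(\sqrt{w_j})\|_*^2\ .
\end{equation}
Moreover $Y=AZ$ for some unit norm loadings $Z$ and some matrix $A$ of rank $m$ such that $\|A\|_F^2=\opt Y$.
\end{Lemma}
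A proof is included in Section~\ref{proof opt}.

\section{Size comparison for the pivoted order}\label{s2}

Two elementary examples show first how much a simple rule can lose.

\medskip\noindent\textbf{Sorting by norm.} Let $u_1\dots u_m$ be orthonormal, $y_1=u_1$, and $y_j=(1-\epsilon)^j(u_{j-1}+\epsilon u_j)$ for $j\ge2$. The norms decrease with $j$. When $\epsilon\to0$, the adjusted variance in this order tends to $1$, whereas $\opt Y$ tends to $m-1$.

\medskip\noindent\textbf{Polar decomposition.} Let the components tend to collinear vectors with squared norms $1+\sqrt m,1,\dots,1$. Then $\pol Y$ tends to $\sum\|y_j\|^4/\sum\|y_j\|^2=2$, whereas $\piv Y$ tends to $1+\sqrt m$.

\medskip
With pivoting the loss is only logarithmic.

\begin{Proposition}\emph{(Pivoted order)}\label{pro piv}
The suprema being taken over all blocks of $m$ components:
\begin{equation}
\ln m-6\ \le\ \sup_Y\frac{\pol Y}{\piv Y}\ \le\ \sup_Y\frac{\opt Y}{\piv Y}\ \le\ H_m\ .
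\end{equation}
\end{Proposition}
\textbf{Proof:} Number the components in the pivoted order, and let $Y=QR$ with $Q=[q_1\dots q_m]$. The pivoting rule gives $\sum_{i\ge k}R_{ij}^2\le\rho_k$ for all $j$ and $k$. Summing over $k$, we obtain $\sum_i iR_{ij}^2\le\piv Y$. If $X^TX=I_m$, the Cauchy--Schwarz inequality then gives:
\[
\langle y_j,x_j\rangle^2=\Big(\sum_iR_{ij}\langle q_i,x_j\rangle\Big)^2\le\piv Y\ \sum_i\frac{\langle q_i,x_j\rangle^2}{i}\ .
\]
The upper bound follows by summing over $j$, as $\sum_j\langle q_i,x_j\rangle^2\le1$. The lower bound is proved in Section~\ref{proof piv}. \cqfd

\section{Size comparison for the best order}\label{s3}

\subsection{Mean and maximal volumes}

The adjusted variance is a sum of pivots, whereas volumes are products of pivots. The next proposition passes from one to the other, in both directions. We write $w^S=\prod_{j\in S}w_j$.

\begin{Proposition}\emph{(Volume bounds)}\label{pro vol}
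Let $Y$ be a block.
\begin{enumerate}
\item Let $w_1\dots w_m>0$ and $b_1\ge\dots\ge b_m>0$ satisfy:
\begin{equation}\label{mean}
b_1\cdots b_k\ \le\ \frac{\sum_{|S|=k}w^S\det G_S}{\sum_{|S|=k}w^S}\ ,\qquad k=1\dots m\ .
\end{equation}
Then $\best Y\ge b_1+\dots+b_m$.
\item Let $c_1\dots c_m>0$ satisfy $\max_{|S|=k}\det G_S\le c_1\cdots c_k$ for $k=1\dots m$. Then $\best Y\le c_1+\dots+c_m$.
\end{enumerate}
\end{Proposition}
\textbf{Proof:} Let $K=\diag(\sqrt{w_j})\,G\,\diag(\sqrt{w_j})$, and let $\mu$ be the probability on subsets of $\{1\dots m\}$ proportional to $\det K_S=w^S\det G_S$. Its generating polynomial is proportional to:
\[
\sum_S\zeta^S\det K_S=\zeta_1\cdots\zeta_m\,\det\big(\diag(1/\zeta_j)+K\big)\ .
\]
When all $\zeta_j$ have a positive imaginary part, the last matrix has a negative definite imaginary part, and so is invertible. Hence Theorem~\ref{thm bbl} of the Appendix applies. It gives a random order $\omega$ such that, for every $k$, the set $S_k=\{\omega(1)\dots\omega(k)\}$ has the law $\mu$ conditioned on $|S|=k$.

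For this law, $\E[1/\det G_{S_k}]$ is the inverse of the right-hand side of \eqref{mean}. So \eqref{pivots} and Jensen's inequality give:
\[
\sum_{i\le k}\E\ln\rho_i=\E\ln\det G_{S_k}\ \ge\ -\ln\E[1/\det G_{S_k}]\ \ge\ \sum_{i\le k}\ln b_i\ .
\]
As the $b_k$ are non-increasing, Lemma~\ref{lem weyl} of the Appendix and Jensen's inequality yield:
\[
\sum_kb_k\ \le\ \sum_k\exp(\E\ln\rho_k)\ \le\ \E\adj_\omega Y\ \le\ \best Y\ .
\]

For part 2, fix any order, and let $S$ index the components which carry its $k$ largest pivots. Deleting the other components can only increase these $k$ pivots, and makes their product equal to $\det G_S$. So the product of the $k$ largest pivots is at most $c_1\cdots c_k$. Lemma~\ref{lem weyl}, applied to the pivots sorted by decreasing size, ends the proof. \cqfd

\subsection{The sharp constant}

By \eqref{dual}, the optimal variance is the square of a sum of square roots of eigenvalues. Mean volumes are elementary symmetric polynomials of the same eigenvalues. The constant $4/\pi^2$ comes from the link between the two.

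\begin{Lemma}\emph{(Sum of square roots)}\label{lem sqrt}
Let $e_0=1,e_1\dots e_m$ be the elementary symmetric polynomials of $\lambda_1\dots\lambda_m>0$, and $b_k=k\,e_k/e_{k-1}$. Then $b_1\ge\dots\ge b_m$ and:
\begin{equation}\label{sqrt}
\pi\sum_{i=1}^m\sqrt{\lambda_i}\ \le\ 3\sqrt{b_1}+2\sum_{k=1}^m\sqrt{b_k/k}\ .
\end{equation}
\end{Lemma}
This is proved in Section~\ref{proof sqrt}.

\begin{Theorem}\emph{(Best order)}\label{thm best}
There is an absolute constant $C$ such that, for every $m$:
\begin{equation}\label{best}
\frac4{\pi^2}\ln m-C\ \le\ \sup_Y\frac{\pol Y}{\best Y}\ \le\ \sup_Y\frac{\opt Y}{\best Y}\ \le\ \frac{4H_m+21}{\pi^2}\ .
\end{equation}
\end{Theorem}
\textbf{Proof of the upper bound:} Let the weights $w_j>0$ have sum $1$. Apply Lemma~\ref{lem sqrt} to the squared singular values $\lambda_i$ of $Y\diag(\sqrt{w_j})$. One has:
\[
b_1\cdots b_k=k!\,e_k=k!\sum_{|S|=k}w^S\det G_S\ ,\qquad k!\sum_{|S|=k}w^S\le\Big(\sum_jw_j\Big)^k=1\ .
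\]
Hence \eqref{mean} holds, and $\sum_kb_k\le\best Y$. The total coefficient of $\sqrt{b_1}$ in \eqref{sqrt} is $5$, so the Cauchy--Schwarz inequality gives:
\[
\pi^2\|Y\diag(\sqrt{w_j})\|_*^2\ \le\ \Big(25+\sum_{k=2}^m\frac4k\Big)\sum_kb_k\ \le\ (4H_m+21)\,\best Y\ .
\]
This extends by continuity to weights $w_j\ge0$, and \eqref{dual} concludes. \cqfd

\medskip
The lower bound is proved in Section~\ref{proof best}. It is guided by the infinite spectrum $\lambda_i=1/i^2$, for which Euler's product $\prod_i(1+x^2/i^2)=\sinh(\pi x)/(\pi x)$ gives:
\begin{equation}\label{euler}
k!\sum_{i_1<\dots<i_k}\frac1{(i_1\cdots i_k)^2}=\frac{k!\,\pi^{2k}}{(2k+1)!}=\beta_1\cdots\beta_k\ ,\qquad\text{where}\quad\beta_k=\frac{\pi^2}{4k+2}\ .
\end{equation}
We look for a block with $\opt Y$ close to $H_m^2$ and $\best Y$ close to $\sum_{k\le m}\beta_k\simeq\frac{\pi^2}4H_m$. By Proposition~\ref{pro vol}, we want no set of $k$ components to have a volume much above the mean. With independent Gaussian components, there are too many sets to choose from when $k$ is small compared to $\ln m$. So we let the components share their leading coordinates along a tree, which bounds the number of essentially different $k$-sets independently of $m$.

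\subsection{Pivoting versus the best order}

Proposition~\ref{pro piv} and Theorem~\ref{thm best} show that $\sup_Y\best Y/\piv Y\ge\pi^2/4-o(1)$. On the other hand, this ratio is bounded.

\begin{Proposition}\label{pro four}
Every block satisfies $\best Y\le4\,\piv Y$.
\end{Proposition}
This is proved in Section~\ref{proof four}. Table~\ref{tab} gathers the comparisons with the optimal variance.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
Choice of the basis $X$ & Supremum of $\opt Y\big/\sum_j\langle y_j,x_j\rangle^2$\\
\hline
QR, components sorted by norm & at least $m-1$\\
polar decomposition & at least $(1+\sqrt m)/2$\\
QR, pivoted order & $\ln m+O(1)$\\
QR, best order & $(4/\pi^2)\ln m+O(1)$\\
\hline
\end{tabular}
\caption{Worst case loss of the projected variances for $m$ components.}\label{tab}
\end{table}

\section{Application to block PCA}\label{s4}

Let $\sigma_1\ge\dots\ge\sigma_m>0$ be the $m$ largest singular values of $A$, $V_m$ the matrix of the corresponding right singular vectors, and $\varpca=\sigma_1^2+\dots+\sigma_m^2$.

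\subsection{Maximum Variance solutions}

The Maximum Variance (MV) formulation of \cite[Section 3]{CC17} maximizes $\opt(AZ)$ over unit norm loadings. It is shown there that the maximum is $\varpca$, and that it is also reached by correlated components. By Theorem~\ref{thm best}, every MV solution can be ordered so that:
\[
\adj_\omega(AZ)\ \ge\ \frac{\pi^2}{4H_m+21}\ \varpca\ .
\]
Conversely, Lemma~\ref{lem opt} shows that every block is an MV solution for some $A$ of rank $m$. Hence there are components which explain \emph{all} of $\|A\|_F^2$ according to the optimal variance, but only a fraction $(\pi^2/4+o(1))/\ln m$ at most according to the adjusted variance, in each of the $m!$ orders.

\subsection{Rotated principal components}

Loadings are often made easier to interpret by a rotation $Z=V_mO$, where $O$ is an $m\times m$ orthogonal matrix. Let $E_k$ be the mean of the $\binom mk$ products $\prod_{j\in S}\sigma_j^2$ with $|S|=k$, let $E_0=1$, and define:
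\begin{equation}
\Theta=\sum_{k=1}^m E_k/E_{k-1}\ .
\end{equation}

\begin{Theorem}\emph{(Rotations)}\label{thm rot}
For every orthogonal $O$, one has $\best(AV_mO)\ge\Theta$. If $O$ is uniformly distributed and $\nu\ge1$ is an integer, then with probability at least $1-2/m$:
\begin{equation}\label{rot}
\best(AV_mO)\ \le\ m^{2/\nu}\,\big(\Theta+\nu H_mE_1\big)\ .
\end{equation}
Hence, along any sequence of spectra with $m\to\infty$ and $\Theta/(E_1\ln^2m)\to\infty$, the best order variance is $(1+o(1))\,\Theta$ for the worst rotation, and also for a random rotation with probability tending to one.
\end{Theorem}
This is proved in Section~\ref{proof rot}. In matrix terms, every positive definite matrix with eigenvalues $\sigma_j^2$ has a symmetric permutation whose Cholesky pivots sum to at least $\Theta$.

For example, let half of the $\sigma_j$ equal $1$ and the others tend to $0$. Then $\Theta$ tends to $\sum_{k\le m/2}\frac{m/2-k+1}{m-k+1}$, which is equivalent to $(1-\ln2)\,m/2$ for large $m$. After a random rotation, the best order retains therefore about $30.7\%$ of $\varpca$, and no rotation does worse. By \eqref{dual}, the optimal variance retains at least $50\%$.

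\section{Conclusion}

Reordering cannot close the gap between the adjusted and the optimal projected variance. In the worst case, the best order loses a factor $\frac4{\pi^2}\ln m+O(1)$, against $\ln m+O(1)$ for pivoting. This gives a quantitative reason to prefer the optimal projected variance when there are many components. When the adjusted variance is used, it should be computed with pivoting, which is within a factor $4$ of the best order, whereas sorting by norm can lose a factor $m-1$.

The sharpness statements are asymptotic. Our constant $C$ is large, and the upper bound in \eqref{best} improves on $H_m$ only for $m\ge20$. We have proved that a good order exists, without addressing the cost of finding it. We do not know the best constant in Proposition~\ref{pro four}, which lies between $\pi^2/4$ and $4$.

\section{Appendix}

\subsection{Classical results}

\begin{Theorem}\emph{(\cite[Theorem 4.19]{BBL09} and \cite{Str65})}\label{thm bbl}
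Let $\mu$ be a probability on the subsets of $\{1\dots m\}$ which gives positive mass to each size $0\dots m$. Suppose that $\sum_S\mu(S)\zeta^S\ne0$ whenever all $\zeta_j$ have a positive imaginary part. Let $\mu_k$ be $\mu$ conditioned on $|S|=k$. Then there is a random chain $S_0\subset S_1\subset\dots\subset S_m$ in which each $S_k$ has law $\mu_k$.
\end{Theorem}
The theorem of \cite{BBL09} states that $\mu_k$ stochastically dominates $\mu_{k-1}$. Strassen's theorem turns this into a coupling with $S_{k-1}\subset S_k$, and these couplings are composed as a Markov chain.

\begin{Lemma}\emph{(Weyl)}\label{lem weyl}
If $a_1\ge\dots\ge a_m>0$ and $c_1\dots c_m>0$ satisfy $a_1\cdots a_k\le c_1\cdots c_k$ for all $k$, then $\sum a_k\le\sum c_k$.
\end{Lemma}
Indeed, with $a_{m+1}=0$, summation by parts gives:
\[
\sum_k(c_k-a_k)\ \ge\ \sum_ka_k\ln\frac{c_k}{a_k}\ =\ \sum_k(a_k-a_{k+1})\sum_{i\le k}\ln\frac{c_i}{a_i}\ \ge\ 0\ .
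\]

We write $\|\xi\|_\nu=(\E|\xi|^\nu)^{1/\nu}$ for a random variable $\xi$, and use three more standard facts:
\begin{itemize}
\item \textbf{Newton's inequalities} \cite{HLP52}: for $m$ positive numbers, the means $E_k=e_k/\binom mk$ have non-increasing ratios $E_k/E_{k-1}$.
\item \textbf{Hardy's inequality} \cite{HLP52}: if $\Phi$ is absolutely continuous and $\Phi(0)=0$, then $\int_0^\infty(\Phi(t)/t)^2dt\le4\int_0^\infty\Phi'(t)^2dt$.
\item \textbf{Gaussian concentration} \cite[Theorem 5.5]{BLM13}: if $F$ is a $\Lambda$-Lipschitz function of independent standard normal variables, then $\|\exp F\|_\nu\le\exp(\E F+\nu\Lambda^2/2)$ for $\nu>0$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem opt}}\label{proof opt}

The first inequality in \eqref{dual} follows from $\tr P=\|Y\|_*$, and the second from the definition. For the equality, write $(\sum_j\langle y_j,x_j\rangle^2)^{1/2}=\max_{\|d\|=1}\langle Y\diag(d_j),X\rangle_F$ and maximize first over $X$. This gives $\|Y\diag(d_j)\|_*$, which does not depend on the signs of the $d_j$.

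In particular $\opt Y$ depends only on $G$, so for the last assertion we may take $Y$ square. Let $X$ be a maximizer with $d_j=\langle y_j,x_j\rangle\ge0$, and $D=\diag(d_j)$. By the Cauchy--Schwarz inequality, $X$ also maximizes $\langle YD,\cdot\,\rangle_F$ over orthogonal matrices. So $M=X^TYD$ is symmetric positive semidefinite.

Suppose that $d_j=0$. Then column $j$ of $M$ vanishes, and so does row $j$. As $Y$ is invertible, $\langle y_i,x_j\rangle\ne0$ for some $i$, and $M_{ji}=0$ forces $d_i=0$. Exchanging $x_i$ and $x_j$ would then increase the projected variance, a contradiction. Hence $D$ and $M$ are invertible. Since $M_{jj}=d_j^2$, the matrices $A=XM^{1/2}$ and $Z=M^{1/2}D^{-1}$ have the required properties. \cqfd

\subsection{Proof of the lower bound in Proposition \ref{pro piv}}\label{proof piv}

Appending to a block a component of small norm $\epsilon$, orthogonal to all others, adds $\epsilon^2$ to its polar, pivoted and best order variances. So the suprema of $\pol Y/\piv Y$ and $\pol Y/\best Y$ are non-decreasing in $m$.

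Let $h$ be the largest power of two with $2h\le m$, so that $h>m/4$. Let $\mathcal H$ be an $h\times h$ Hadamard matrix: its entries are $\pm1$ and $\mathcal H\mathcal H^T=hI_h$. With $r_i^2=2/(2i-1)$ for $i=1\dots h$, define:
\[
Y_\epsilon=\begin{bmatrix}\diag(r_i)&\diag(1/i)\,\mathcal H\\0&\epsilon I_h\end{bmatrix}\ .
\]
The $r_k$ decrease, and $\sum_{i\ge k}i^{-2}<r_k^2$. So, for small $\epsilon$, pivoting selects the first $h$ columns in their natural order, and the remaining pivots equal $\epsilon^2$. Hence $\piv Y_\epsilon\to\sum_ir_i^2\le H_h+2$.

Let $B$ consist of the first $h$ rows of $Y_\epsilon$, so that $BB^T=\diag(r_i^2+h/i^2)$. When $\epsilon\to0$, $P$ tends to $B^T(BB^T)^{-1/2}B$. As $i^2r_i^2\le2i$, each of the last $h$ diagonal entries of this limit equals:
\[
\frac1{\sqrt h}\sum_{i=1}^h\frac1i\Big(1+\frac{i^2r_i^2}h\Big)^{-1/2}\ \ge\ \frac1{\sqrt h}\sum_{i=1}^h\frac1i\Big(1-\frac ih\Big)=\frac{H_h-1}{\sqrt h}\ .
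\]
The supremum is thus at least $(H_h-1)^2/(H_h+2)\ge H_h-4\ge\ln m-6$. \cqfd

\subsection{Proof of Lemma \ref{lem sqrt}}\label{proof sqrt}

The numbers $b_k=(m-k+1)E_k/E_{k-1}$ are non-increasing by Newton's inequalities. Set $b_{m+1}=0$, $\ln_+=\max(\ln,0)$, and:
\[
\phi(x)=x-\sum_{k\ge1}\ln_+(x/k)\ .
\]
Then $\phi(0)=0$, and $\phi'(x)=\{x\}/x\ge0$ almost everywhere, where $\{x\}$ is the fractional part of $x$. We claim that, for all $t>0$:
\begin{equation}\label{maxterm}
\sum_{i=1}^m\ln(1+t\lambda_i)\ \le\ \sum_{k=1}^m\ln_+(tb_k/k)+\phi(tb_1)\ .
\end{equation}
The indices $k$ with $tb_k\ge k$ form an initial segment $1\dots j$, possibly empty ($j=0$). Let $x=\max(j,tb_{j+1})$. Then $j\le x<j+1$ and $0<x\le tb_1$. Moreover $tb_i\ge x$ for $i\le j$, and $tb_i\le x$ for $i>j$. Since $e_kt^k=\prod_{i\le k}(tb_i/i)$, this implies, both for $k\ge j$ and for $k<j$:
\[
\frac{e_kt^k}{e_jt^j}\ \le\ \frac{x^k/k!}{x^j/j!}\ .
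\]
Summing over $k$ gives $\prod_i(1+t\lambda_i)\le e_jt^j\exp\phi(x)$. This proves \eqref{maxterm}, because $\ln(e_jt^j)=\sum_k\ln_+(tb_k/k)$ and $\phi(x)\le\phi(tb_1)$.

Now integrate \eqref{maxterm} against $\frac12t^{-3/2}dt$ on $(0,\infty)$. Each term $f$ is non-decreasing and vanishes at $0$, so by Fubini's theorem its integral equals $\int_0^\infty f'(t)\,t^{-1/2}dt$. This is $\pi\sqrt{\lambda_i}$ for $\ln(1+t\lambda_i)$, and $2\sqrt{b_k/k}$ for $\ln_+(tb_k/k)$. For $\phi(tb_1)$ it is $\sqrt{b_1}$ times:
\[
\int_0^\infty\{x\}\,x^{-3/2}dx\ \le\ \int_0^1x^{-1/2}dx+\frac12\int_1^\infty x^{-3/2}dx=3\ .
\]
Here we used that, on each interval $[k,k+1)$, $\{x\}$ increases with mean $1/2$ while $x^{-3/2}$ decreases. This proves \eqref{sqrt}. \cqfd

\subsection{Proof of the lower bound in Theorem \ref{thm best}}\label{proof best}

By the monotonicity noted in Section~\ref{proof piv}, it suffices to treat the case where $m$ is a power of two.

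For $\ell\ge0$, let $\mathcal P_\ell$ be the partition of $\{1\dots m\}$ into $N_\ell=\min(4^\ell,m)$ intervals of equal length, called \emph{cells}. Each partition refines the previous ones. Give to the row $i\in\{1\dots m\}$ the \emph{level} $\ell(i)=\lceil\log_2i\rceil$, so that:
\begin{equation}\label{N}
N_{\ell(i)}\ \ge\ \min(i^2,m)\ \ge\ i\ .
\end{equation}
Take independent standard normal variables $g_{i,B}$, one for each row $i$ and each cell $B\in\mathcal P_{\ell(i)}$, and define the $m\times m$ matrices:
\begin{equation}
\Gamma_{ij}=g_{i,B}\quad\text{for }j\in B\in\mathcal P_{\ell(i)}\ ,\qquad Y=\diag(1/i)\,\Gamma\ .
\end{equation}

\medskip\noindent\textbf{Step 1: the polar variance is large.} Fix $i$ and let $N=N_{\ell(i)}$. The vectors which are constant on the cells of $\mathcal P_{\ell(i)}$ form a space of dimension $N$, which contains the first $i$ rows of $\Gamma$. Row $i$ of $\Gamma/\sqrt m$ is $N^{-1/2}$ times a standard Gaussian vector of this space, independent of the previous rows. By induction on $i$ and \eqref{N}, the rows are almost surely linearly independent, and the distance $\delta_i$ from row $i$ of $\Gamma/\sqrt m$ to the span of the previous rows satisfies $N\delta_i^2\sim\chi^2_{N-i+1}$. In particular $Y$ is a block.

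Orthogonalization of the rows writes $Y/\sqrt m$ as a triangular matrix with diagonal $\delta_i/i$, times an orthogonal matrix. So $\|Y\|_*/\sqrt m\ge\sum_i\delta_i/i$. Moreover $\E|1-\delta_i|\le\E|1-\delta_i^2|\le(i-1)/N+\sqrt{2/N}$, and \eqref{N} gives:
\[
\E\sum_{i=1}^m\frac{|1-\delta_i|}i\ \le\ \sum_{i=1}^m\Big(\frac1{i^2}+\frac1m+\frac{\sqrt2}{i^{3/2}}\Big)\ <\ 7\ .
\]
By Markov's inequality, outside an event of probability at most $1/4$:
\begin{equation}\label{ev1}
\|Y\|_*/\sqrt m\ \ge\ H_m-28\ .
\end{equation}

\medskip\noindent\textbf{Step 2: the high levels are small.} A level $\ell$ with $1\le\ell\le\log_2m$ has $d=2^{\ell-1}\ge\ell$ rows, all with $i>d$. As $\E\exp(g^2/4)=\sqrt2$ for a standard normal $g$, each cell $B\in\mathcal P_\ell$ satisfies:
\[
\Pr\Big\{\sum_{\ell(i)=\ell}g_{i,B}^2>16d\Big\}\ \le\ (\sqrt2\,e^{-4})^d\ \le\ 32^{-\ell}\ .
\]
There are at most $4^\ell$ such cells, and $\sum_{\ell\ge1}8^{-\ell}=1/7$. So, outside an event of probability at most $1/7$, each level $\ell\ge1$ contributes at most $16/2^{\ell-1}$ to the squared norm of each column, and:
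\begin{equation}\label{ev2}
\sum_{\ell(i)>L}Y_{ij}^2\ \le\ 32\cdot2^{-L}\qquad\text{for all $j$ and all $L\ge0$}\ .
\end{equation}

\medskip\noindent\textbf{Step 3: second moment of the minors.} We show that every $q\times q$ submatrix $W$ of $\Gamma$ satisfies:
\begin{equation}\label{second}
\E(\det W)^2\ \le\ q!\ .
\end{equation}
Number its rows and columns $1\dots q$ in increasing order. The rows are independent, so expanding both determinants over permutations $\omega,\omega'$ gives:
\[
\E(\det W)^2=\sum_{\omega,\omega'}\mathrm{sgn}(\omega)\,\mathrm{sgn}(\omega')\prod_i\E[W_{i\,\omega(i)}W_{i\,\omega'(i)}]=\sum_\omega\mathrm{sgn}(\omega)\det C^\omega\ ,
\]
where $C^\omega_{ij}=\E[W_{i\,\omega(i)}W_{ij}]$. As the cells are intervals, each row of $C^\omega$ is the indicator of an interval. Such a matrix is totally unimodular, so $|\det C^\omega|\le1$, and \eqref{second} follows.

\medskip\noindent\textbf{Step 4: higher moments of the minors.} Suppose moreover that the rows of $W$ have level at most $L$. We show that, for $\theta>0$ and $\nu\ge1$:
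\begin{equation}\label{higher}
\|(\det W)^2\|_\nu\ \le\ q!\,\exp\Big(2\sqrt{q\theta}+\frac{\nu(L+1)q}{2\theta}\Big)\ .
\end{equation}
Let $F=\ln\det(W^TW+\theta I_q)$, so that $(\det W)^2\le\exp F$. The coefficient of $\theta^s$ in $\exp F$ is the sum of the squared minors of $W$ of size $q-s$. So Jensen's inequality and \eqref{second} give:
\[
\exp(\E F)\ \le\ \sum_{s=0}^q\theta^s\binom qs^2(q-s)!\ \le\ q!\sum_{s\ge0}\frac{(q\theta)^s}{(s!)^2}\ \le\ q!\,\exp(2\sqrt{q\theta})\ .
\]
The gradient of $F$ with respect to $W$ is $J=2W(W^TW+\theta I_q)^{-1}$, whose operator norm is at most $\theta^{-1/2}$. For a row $i$ of $W$, one has $\partial F/\partial g_{i,B}=(J\mathbf 1_B)_i$, where $\mathbf 1_B$ is the indicator of the columns of $W$ which belong to $B$. The variables of level $\ell$ therefore contribute at most:
\[
\sum_{B\in\mathcal P_\ell}\|J\mathbf 1_B\|^2\ \le\ \frac1\theta\sum_{B\in\mathcal P_\ell}\|\mathbf 1_B\|^2=\frac q\theta
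\]
to the squared norm of the gradient with respect to the $g_{i,B}$. Hence $F$ is $\Lambda$-Lipschitz in these variables with $\Lambda^2=(L+1)q/\theta$, and Gaussian concentration gives \eqref{higher}.

\medskip\noindent\textbf{Step 5: all volumes are small.} Fix $k\in\{1\dots m\}$, and choose:
\[
L=\lceil3\log_2k\rceil\ ,\qquad\tau=32/k^2\ ,\qquad\nu=k^{1/4}\ ,\qquad\theta=k^{1/2}\ .
\]
For $q\le k$, the exponent in \eqref{higher} is then at most $\eta=(2+\frac{L+1}2)\,k^{3/4}$. Let $\tilde Y$ consist of the rows of $Y$ of level at most $L$, and $\tilde G=\tilde Y^T\tilde Y$. Let $|S|=k$. When \eqref{ev2} holds, the positive semidefinite matrix $G_S-\tilde G_S$ has trace at most $32k\,2^{-L}\le\tau$, so that $\det G_S\le D_S$, where:
\[
D_S=\det(\tilde G_S+\tau I_k)=\sum_{T\subset S}\tau^{k-|T|}\sum_{|I|=|T|}\Big(\prod_{i\in I}\frac1{i^2}\Big)(\det\Gamma_{I,T})^2\ .
\]
This is the Cauchy--Binet expansion, in which $I$ runs over sets of rows of level at most $L$. We now bound $D_S$, without conditioning on \eqref{ev2}. Minkowski's inequality, \eqref{higher} and \eqref{euler} give:
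\[
\|D_S\|_\nu\ \le\ e^\eta\sum_{q=0}^k\binom kq\tau^{k-q}\beta_1\cdots\beta_q\ \le\ e^\eta\Big(1+\frac\tau{\beta_k}\Big)^k\beta_1\cdots\beta_k\ \le\ e^{\eta+32}\,\beta_1\cdots\beta_k\ ,
\]
since the $\beta_i$ decrease and $\beta_k\ge1/k$.

Columns of $\tilde Y$ in the same cell of $\mathcal P_L$ are identical. So there are at most $4^{Lk}$ distinct random variables $D_S$ with $|S|=k$, whatever the value of $m$. By Markov's inequality, the probability that one of them exceeds $4^{(L+1)k/\nu}\|D_S\|_\nu$ is at most $4^{-k}$. Summing over $k$, we obtain that outside an event of probability at most $1/3$, for all $k$ and all $|S|=k$:
\begin{equation}\label{ev3}
\ln\frac{D_S}{\beta_1\cdots\beta_k}\ \le\ 32+(2L+4)\,k^{3/4}\ \le\ c\,k^{4/5}\ \le\ c\sum_{i\le k}i^{-1/5}\ ,
\end{equation}
where $c$ is an absolute constant.

\medskip\noindent\textbf{Step 6: conclusion.} As $\frac14+\frac17+\frac13<1$, some block $Y$ satisfies \eqref{ev1}, \eqref{ev2} and \eqref{ev3}. Apply to it part 2 of Proposition~\ref{pro vol} with:
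\[
c_k=\beta_k\exp(c\,k^{-1/5})\ \le\ \frac{\pi^2}{4k}\big(1+e^ck^{-1/5}\big)\ .
\]
This gives $\best Y\le\frac{\pi^2}4(H_m+c')$, where $c'=e^c\sum_{k\ge1}k^{-6/5}<\infty$. If $H_m\ge28$, then \eqref{dual} and \eqref{ev1} give:
\[
\frac{\pol Y}{\best Y}\ \ge\ \frac4{\pi^2}\,\frac{(H_m-28)^2}{H_m+c'}\ \ge\ \frac4{\pi^2}\,(H_m-56-c')\ .
\]
If $H_m<28$, the last expression is negative, so it is again a lower bound. \cqfd

\subsection{Proof of Proposition \ref{pro four}}\label{proof four}

Let $\rho_1\dots\rho_m$ be the pivots of the pivoted order, $\rho_{m+1}=0$, and:
\[
\Phi(t)=\min_{j=0\dots m}\,(jt+\rho_{j+1})\ ,\qquad t\ge0\ .
\]
This function is concave, vanishes at $0$, and has integer slopes which decrease from $m$ to $0$. Hence $\Phi(t)=\sum_i\min(t,a_i)$ for some $a_1\ge\dots\ge a_m>0$. The inequality $\Phi(a_k)\le(k-1)a_k+\rho_k$ reads $\sum_{i\ge k}a_i\le\rho_k$, and so:
\begin{equation}\label{energy}
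\int_0^\infty\Phi'(t)^2dt=\sum_i(2i-1)\,a_i\ \le\ 2\,\piv Y\ .
\end{equation}
The continuous function $\kappa(t)=\Phi(t)/t$ is non-increasing, equals $m$ near $0$, and tends to $0$ at infinity. For $0<x\le m$, let $\alpha(x)$ be the largest $t$ such that $\kappa(t)\ge x$.

Let $|S|=k$, and let $s_1\ge\dots\ge s_k$ be the eigenvalues of $G_S/k$. Every component is within squared distance $\rho_{j+1}$ of the span of the first $j$ selected ones. So $\sum_{i>j}s_i\le\rho_{j+1}$ by the Eckart--Young theorem, which implies $\sum_i\min(t,s_i)\le\Phi(t)$. For all $s,a>0$, direct integration shows that $1+\ln(s/a)\le\int_a^\infty\min(t,s)\,t^{-2}dt$. Taking $a=\alpha(k)$ and using Fubini's theorem:
\[
k+\sum_{i=1}^k\ln\frac{s_i}a\ \le\ \int_a^\infty\kappa(t)\,\frac{dt}t=\int_0^k\ln\frac{\alpha(x)}a\,dx\ .
\]
As $\det G_S=k^k\prod_is_i$ and $k\ln k-k=\int_0^k\ln x\,dx$, this means that $\ln\det G_S\le\int_0^k\ln(x\alpha(x))\,dx$. By Jensen's inequality, part 2 of Proposition~\ref{pro vol} applies with $c_k=\int_{k-1}^kx\alpha(x)\,dx$. Hardy's inequality and \eqref{energy} then give:
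\[
\best Y\ \le\ \int_0^mx\alpha(x)\,dx=\frac12\int_0^\infty\kappa(t)^2dt\ \le\ 2\int_0^\infty\Phi'(t)^2dt\ \le\ 4\,\piv Y\ .
\]
\cqfd

\subsection{Proof of Theorem \ref{thm rot}}\label{proof rot}

Here $G=O^T\diag(\sigma_j^2)\,O$, so the mean of $\det G_S$ over $|S|=k$ is $E_k$. By Newton's inequalities, part 1 of Proposition~\ref{pro vol} applies with $w_j=1$ and $b_k=E_k/E_{k-1}$. This gives the lower bound $\Theta$.

Let now $O$ be uniform. Any $k$ columns of $O$ have the law of the factor $Q$ in the decomposition $\Gamma=QR$, with $R_{ii}>0$, of an $m\times k$ matrix of independent standard normal entries. The factors $Q$ and $R$ are independent, and $\E(\det R)^2=k!\binom mk$. For a set $I$ of $k$ rows, the corresponding minors satisfy $\det\Gamma_I=\det Q_I\det R$, and $(\det\Gamma_I)^2$ is distributed as a product of independent variables $\chi_1^2\cdots\chi_k^2$. Since $\E(\chi_i^2)^\nu=i(i+2)\cdots(i+2\nu-2)\le(i+\nu-1)^\nu$, we get:
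\[
k!\binom mk\,\|(\det Q_I)^2\|_\nu\ \le\ \|(\det R)^2\|_\nu\,\|(\det Q_I)^2\|_\nu=\|(\det\Gamma_I)^2\|_\nu\ \le\ \prod_{i\le k}(i+\nu-1)\ .
\]
The Cauchy--Binet formula and Minkowski's inequality then give, for $|S|=k$:
\[
\|\det G_S\|_\nu\ \le\ E_k\prod_{i\le k}\Big(1+\frac{\nu-1}i\Big)\ .
\]
Each $\det G_S$ exceeds $m^{2k/\nu}$ times this bound with probability at most $m^{-2k}$, and $\sum_{k\ge1}\binom mkm^{-2k}\le e^{1/m}-1\le2/m$. Outside these events, part 2 of Proposition~\ref{pro vol} applies with:
\[
c_k=m^{2/\nu}\Big(1+\frac{\nu-1}k\Big)\frac{E_k}{E_{k-1}}\ .
\]
As $E_k/E_{k-1}\le E_1$, this proves \eqref{rot}. The last assertion follows by taking $\nu=\lceil(\Theta/E_1)^{1/2}\rceil$. \cqfd

\end{document}
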